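# The Optimal Approximation Ratio for Two-Dimensional Association Rules of Small Support over Categorical Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional association rule over two categorical attributes selects a set of values of each attribute. We study the problem of covering as many positive records as possible by a rule that covers at most a fraction $\mu$ of all records. Fujisawa, Hamuro, Katoh, Tokuyama and Yada proved this problem NP-hard and proposed heuristics based on semidefinite programming. We determine its approximability as $\mu\to0$, including the leading constant. Using the Unique Games Theorem, we first show that for every fixed rational $\mu\le 1/2$ no polynomial-time algorithm has ratio $8e\,\mu\ln(1/\mu)$, unless $\mathrm P=\mathrm{NP}$. We then give a deterministic polynomial-time algorithm with ratio $(8e-o(1))\,\mu\ln(1/\mu)$ that never exceeds the support bound. When the best rule covers a fixed fraction of the positive records, we also determine the power of $\mu$ that can be covered in polynomial time as $\mu\to0$.

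## 1 Introduction

Association rules [1] describe the parts of a database in which a target attribute tends to be positive. Optimized rules have been studied for pairs of numeric attributes [9] and for categorical attributes [17]. In the application that motivated Fujisawa et al. [8], a retailer has a limited budget for direct mail and wants a simple description of the customers most likely to respond.

For two categorical attributes, a rule is a product $U\times V$ of two sets of values. Its *support* is the number of records it covers, and its *hit* is the number of positive records among them. Problem $P$ of [8] is to maximize the hit under an upper bound on the support. That paper proves that $P$ is NP-hard. It also rounds a semidefinite programming (SDP) relaxation, modeled on that of Srivastav and Wolf [23], and evaluates the results on sales data. It proves no guarantee for the rounding, and it asks for a better approximation ratio.

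Little can be guaranteed in terms of the number $n$ of attribute values. Solving a knapsack problem for each single value gives ratio $\Omega(1/n)$. On the other hand, $P$ contains maximum independent set: place one positive record on each diagonal cell and a prohibitive number of negative records on each edge. Hence ratio $n^{-1+\delta}$ is NP-hard for every $\delta>0$ [24]. These hard instances, however, allow the rule to cover only a vanishing fraction of the records. The more informative parameter is this fraction $\mu$, which the user chooses and which is varied in the experiments of [8].

We prove that, if $\mathrm P\ne\mathrm{NP}$, the best ratio achievable in polynomial time is
$$
(8e-o(1))\,\mu\ln(1/\mu)\qquad\text{as }\mu\to0 .
$$
We also prove a second sharp result. Suppose that some feasible rule covers a fixed fraction $\eta$ of the positive records. Then the best fraction that can be guaranteed in polynomial time is $\mu^{\theta(\eta)+o(1)}$, where
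$$
\theta(\eta)=\begin{cases}1/(1+8\eta) & 0<\eta\le 1/4,\\ (1-2\eta)/(2-2\eta) & 1/4\le\eta\le1/2,\\ 0 & 1/2\le\eta\le1.\end{cases}\tag{1}
$$
The hardness proofs use the Unique Games Theorem, conjectured by Khot [12] and recently proved in [22]. Without it, a theorem of Bhangale and Khot [3] still determines the best ratio within a factor $4+o(1)$. These results concern small supports, since $8e\,\mu\ln(1/\mu)$ drops below one only near $\mu=1/100$. For every fixed rational $\mu\in(0,1)$ we also exclude a polynomial-time approximation scheme.

The closest earlier result is due to Ghoshal and Lee [10]. They showed that the best ratio for densest $k$-subgraph with $k=\mu n$ is $\Theta(\mu\log(1/\mu))$. Their hardness result assumes the Small Set Expansion Hypothesis, their algorithm takes time $n^{\mathrm{poly}(1/\mu)}$, and the constant is not determined. Their budget counts vertices, whereas the budget in $P$ is a second, arbitrary nonnegative bilinear form, so their bounds do not cover $P$. As far as we know, the dependence of the approximability of $P$ on $\mu$ had not been determined even up to a constant factor.

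Our reduction follows the scheme of Khot, Kindler, Mossel and O'Donnell [13]. Its negative records come from the biased test used for independent sets by Khot and Regev [14] and by Austrin, Khot and Safra [2]. Correlations of inverse logarithmic size appear in [10, 13]. Our algorithm adds the triangle inequalities of Feige and Goemans [7] to the relaxation of [8]. It uses high Gaussian thresholds, as did Karger, Motwani and Sudan [11], and a logarithmic gain from Gaussian rounding is known for 2-CSPs [15].

Three further steps give the exact constant. We compare one pair of sets at two different correlations. We move the row and column thresholds in opposite directions, which removes all dependence on the biases of individual values. Finally, we cut an oversized rule into feasible rules with almost no waste.

## 2 Problem Formulation and Hardness

Let the attributes $A$ and $B$ have $n_A$ and $n_B$ values, called *rows* and *columns*, and let $n=n_A+n_B$. The *cell* $(i,j)$ contains $s_{ij}$ records, of which $h_{ij}$ are positive. For a set $S$ of cells, $s(S)$ and $h(S)$ denote the corresponding sums. A *rectangle* is a set $U\times V$ with $U\subseteq\mathrm{dom}(A)$ and $V\subseteq\mathrm{dom}(B)$. Given a positive integer $M$, the problem is
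$$
P:\quad\text{maximize } h(S)\quad\text{subject to } S \text{ is a rectangle and } s(S)\le M .
$$
We write $\mathrm{OPT}$ for the optimal value, and put
$$
N=\sum s_{ij},\qquad H=\sum h_{ij},\qquad \mu=M/N,\qquad L=\ln(1/\mu).
$$
An algorithm has *ratio* $r$ if it always returns a feasible rectangle with hit at least $r\cdot\mathrm{OPT}$.

**Theorem 1.** *Fix a rational $\mu\in(0,1)$, and consider the instances with $M/N=\mu$.*

*(a) If $\mu\le1/2$, no polynomial-time algorithm has ratio $8e\mu L$, unless $\mathrm P=\mathrm{NP}$.*

*(b) Let $\eta\in(0,1/2)$ and $\delta>0$ satisfy $\mu^{\theta(\eta)}+\delta<\eta$. It is NP-hard to distinguish $\mathrm{OPT}\ge\eta H$ from $\mathrm{OPT}\le(\mu^{\theta(\eta)}+\delta)H$.*

*Both statements hold even when $N$ is polynomial in $n$.*

The proof uses three known results.

*Unique games.* A unique game is a bipartite graph $(W,W',E)$ with a permutation $\pi_{ab}$ of $[k]=\{1,\dots,k\}$ on each edge $(a,b)$. A labeling $\sigma$ of the vertices satisfies this edge if $\pi_{ab}(\sigma(a))=\sigma(b)$. The value of the game is the largest fraction of edges that a labeling satisfies. For every $\zeta\in(0,1/2)$ there is a $k$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$ [22].

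*Hypercontractivity.* Let $\Gamma_\rho(f,g)=\mathbb E f(Y)g(Y')$, where $Y,Y'$ are standard Gaussian vectors in $\mathbb R^k$ with correlation $\rho$. For nonnegative $f,g$ and $0\le t<1$,
$$
\Gamma_t(f,g)\le\|f\|_{1+t}\|g\|_{1+t},\qquad \Gamma_{-t}(f,g)\ge\|f\|_{1-t}\|g\|_{1-t}.
$$
These are the two-function forms of the inequalities of Nelson [20] and Borell [4]; see also [19, 21]. The sign of the correlation is immaterial, since $g(y)$ can be replaced by $g(-y)$. For functions with values in $[0,1]$ it follows that
$$
\Gamma_t(f,g)\le(\mathbb Ef\,\mathbb Eg)^{1/(1+t)},\qquad \Gamma_{-t}(f,g)\ge(\mathbb Ef\,\mathbb Eg)^{1/(1-t)}.\tag{2}
$$

*Invariance.* Give $\{0,1\}^k$ the product measure in which each bit is $1$ with probability $p$. Let $\hat f(J)$, $J\subseteq[k]$, be the coefficients of $f$ in the orthonormal basis $\prod_{l\in J}\bigl((x_l-p)/\sqrt{p(1-p)}\bigr)$. Put $\mathrm{Inf}^{\le d}_l(f)=\sum_{J\ni l,\,|J|\le d}\hat f(J)^2$, and call $f$ *$(d,\kappa)$-regular* if all these influences are at most $\kappa$. Mossel, O'Donnell and Oleszkiewicz [18, Theorem 3.20] proved the following. For $p,\gamma,\delta\in(0,1)$ there are $d$ and $\kappa>0$, independent of $k$, such that for every $(d,\kappa)$-regular $f:\{0,1\}^k\to[0,1]$ the polynomial
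$$
Q_f(y)=\sum_J(1-\gamma)^{|J|}\hat f(J)\prod_{l\in J}y_l
$$
is within Gaussian $L^2$-distance $\delta$ of its truncation to $[0,1]$.

We first compare two correlations directly, without reference to the means of $f$ and $g$.

**Lemma 1.** *Let $0<r<1$ and $-r\le\rho<1$. All measurable $f,g:\mathbb R^k\to[0,1]$ satisfy*
$$
\Gamma_\rho(f,g)\le\Gamma_{-r}(f,g)^{(1-r)/(1+\rho)}.
$$

*Proof.* For $\rho\ge0$, combine the two inequalities in (2). Otherwise let $\rho=-t$ and $r'=(r-t)/(1-t)$. For a standard Gaussian vector $Z$ define
$$
f_Z(y)=f(\sqrt t\,Z+\sqrt{1-t}\,y),\qquad g_Z(y)=g(-\sqrt t\,Z+\sqrt{1-t}\,y).
$$
Then $\Gamma_{-t}(f,g)=\mathbb E_Z[\mathbb Ef_Z\,\mathbb Eg_Z]$. Since $t+(1-t)r'=r$, we also have $\Gamma_{-r}(f,g)=\mathbb E_Z\Gamma_{-r'}(f_Z,g_Z)$. By (2) and Jensen's inequality,
$$
\Gamma_{-r}(f,g)\ge\mathbb E_Z\bigl[(\mathbb Ef_Z\,\mathbb Eg_Z)^{1/(1-r')}\bigr]\ge\Gamma_{-t}(f,g)^{1/(1-r')}.
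$$
Finally, $1-r'=(1-r)/(1+\rho)$. ∎

For $0\le\xi<p<1/2$, let $\nu_\xi$ be the law of two bits that each equal $1$ with probability $p$, and both equal $1$ with probability $\xi$. Their correlation is $\rho_\xi=(\xi-p^2)/(p(1-p))\in(-1,1)$. Define
$$
\Lambda_\xi(f,g)=\mathbb E_{(x,y)\sim\nu_\xi^k}f(x)g(y)=\sum_J\rho_\xi^{|J|}\hat f(J)\hat g(J)
$$
and
$$
\vartheta=\frac{1+\rho_0}{1+\rho_\xi}=\frac{p(1-2p)}{p(1-2p)+\xi}.\tag{3}
$$

**Lemma 2.** *For $0<\xi<p<1/2$ and $\delta'\in(0,1)$ there are $d$ and $\kappa>0$ such that all $(d,\kappa)$-regular $f,g:\{0,1\}^k\to[0,1]$ satisfy*
$$
\Lambda_\xi(f,g)\le(\Lambda_0(f,g)+\delta')^{\vartheta}+\delta'.
$$

*Proof.* Choose $\gamma$ so that $|\rho|^m(1-(1-\gamma)^{2m})\le\delta'/2$ for all integers $m\ge0$ and both $\rho\in\{\rho_0,\rho_\xi\}$. By Cauchy–Schwarz, $\Gamma_{\rho_0}(Q_f,Q_g)$ and $\Gamma_{\rho_\xi}(Q_f,Q_g)$ are within $\delta'/2$ of $\Lambda_0(f,g)$ and $\Lambda_\xi(f,g)$, respectively.

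Apply the invariance principle with error $\delta'/4$. The two polynomials and their truncations have $L^2$-norm at most one, so truncation changes each $\Gamma$ by at most $\delta'/2$. Now apply Lemma 1 to the truncations, with $r=-\rho_0$ and $\rho=\rho_\xi$. ∎

*Proof of Theorem 1.* We begin with (b). As $\xi\to\eta$ and $p\to\max(\eta,1/4)$, the exponent (3) tends to $\theta(\eta)$. We can therefore fix rationals $\eta<\xi<p<1/2$ and a small $\delta'>0$ with
$$
(\mu+3\delta')^\vartheta+3\delta'\le\mu^{\theta(\eta)}+\delta.\tag{4}
$$
Take $d,\kappa$ from Lemma 2 and an integer $K\ge\max(2/\mu,1/\delta')$. Then choose
$$
0<\zeta<\min\{\delta',\ \mu/6,\ (\xi-\eta)/3,\ \delta'\kappa^2/(8d)\},
$$
and consider a unique game with this gap parameter.

*Construction.* Let $\mathrm{dom}(A)=\mathrm{dom}(B)=W\times\{0,1\}^k$, and write $(x\circ\pi)_l=x_{\pi(l)}$. Define a distribution $D_\xi$ on cells as follows. Choose $b\in W'$ with probability proportional to its degree, two independent uniform neighbors $a,a'$ of $b$, and $(x,y)\sim\nu_\xi^k$. Output the cell with row $(a,x\circ\pi_{ab})$ and column $(a',y\circ\pi_{a'b})$. Define $D_0$ in the same way from $\nu_0$.

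Let $T\ge n_An_B/\zeta$ be a polynomially bounded integer with $\mu T$ integral. Round $D_\xi$ and $D_0$ to distributions $\tilde D_\xi$ and $\tilde D_0$ whose entries are multiples of $1/T$, changing each entry by at most $1/T$. The probability of any set changes by at most $\zeta$. Put
$$
h=T\tilde D_\xi,\qquad s=h+KT\tilde D_0,\qquad M=\mu(K+1)T.
$$
Then $H=T$, $N=(K+1)T$ and $M/N=\mu$.

*Completeness.* Suppose that $\sigma$ satisfies at least a fraction $1-\zeta$ of the edges. Let $U=V=\{(a,x):x_{\sigma(a)}=1\}$ and $S=U\times V$. With probability at least $1-2\zeta$ both sampled edges are satisfied. In that event, the sampled cell is in $S$ exactly when $x_{\sigma(b)}=y_{\sigma(b)}=1$. Hence $\tilde D_0(S)\le3\zeta$ and $\tilde D_\xi(S)\ge\xi-3\zeta$. This gives $s(S)\le(1+3\zeta K)T\le M$ and $h(S)\ge\eta H$.

*Soundness.* Suppose that the game has value at most $\zeta$, and let $S=U\times V$ be feasible. Then
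$$
D_0(S)\le\mu(K+1)/K+\zeta\le\mu+2\delta'.
$$
Let $f_a(x)$ and $g_a(x)$ be the indicators of $(a,x)\in U$ and $(a,x)\in V$. Averaging over the neighbors of $b$, set $F_b(x)=\mathbb E_af_a(x\circ\pi_{ab})$ and $G_b(x)=\mathbb E_ag_a(x\circ\pi_{ab})$. Then $D_\xi(S)=\mathbb E_b\Lambda_\xi(F_b,G_b)$, and likewise for $D_0$.

We claim that $F_b$ and $G_b$ are both $(d,\kappa)$-regular with probability at least $1-\delta'$. If not, one of them, say $F_b$, fails to be regular with probability more than $\delta'/2$. Label each such $b$ by a coordinate $l$ with $\mathrm{Inf}^{\le d}_l(F_b)>\kappa$. Influences are convex and at most one. Hence at least a fraction $\kappa/2$ of the neighbors $a$ of $b$ have $\mathrm{Inf}^{\le d}_{\pi_{ab}^{-1}(l)}(f_a)\ge\kappa/2$.

The influences $\mathrm{Inf}^{\le d}_l(f_a)$ sum to at most $d$, so at most $2d/\kappa$ of them reach $\kappa/2$. Label $a$ by a random such coordinate, if there is one. The expected fraction of satisfied edges is at least $\delta'\kappa^2/(8d)>\zeta$. This contradiction proves the claim.

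Lemma 2 and the concavity of $t\mapsto t^\vartheta$ now give
$$
h(S)/H\le D_\xi(S)+\zeta\le(D_0(S)+\delta')^\vartheta+3\delta'.
$$
By (4), this proves (b).

For (a), we may assume $8e\mu L\le1$, since no ratio exceeds one. Take $\eta=1/(8L)<1/4$. Then $\theta(\eta)=L/(L+1)$, and
$$
\mu^{\theta(\eta)}=\mu\,e^{L/(L+1)}<e\mu\le\eta .
$$
Choose $\delta>0$ with $\mu^{\theta(\eta)}+\delta<e\mu$. When $\mathrm{OPT}\ge\eta H$, an algorithm with ratio $8e\mu L$ finds hit at least $e\mu H$. It therefore distinguishes the two cases of (b). ∎

*Remark.* Bhangale and Khot [3] proved NP-hardness of the following weaker gap, for games regular on $W$. Either the value is at most $\zeta$, or some labeling satisfies all edges at a set $W_0\subseteq W$ of relative size at least $1/2-\zeta$. Restrict the rectangle in the completeness proof to $a\in W_0$. Then $D_0(S)=0$, and $D_\xi(S)\ge(1/2-\zeta)^2\xi$ by Cauchy–Schwarz. Taking $\zeta$ small enough gives Theorem 1(a) with $32e$ in place of $8e$, without using [22].

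**Corollary 1.** *For every fixed rational $\mu\in(0,1)$, problem $P$ with $M/N=\mu$ has no polynomial-time approximation scheme, unless $\mathrm P=\mathrm{NP}$.*

*Proof.* Take the instances of Theorem 1(b) with $\eta=1/4$ and a sufficiently small rational fraction $\mu'<\mu$. Multiply $s$ and $M$ by a positive integer $c$ such that $b=c(\mu-\mu')N/(1-\mu)$ is an integer and $b\ge H$. Add one row and one column, empty except for their common cell, which has support $b$ and hit $H$. With support bound $cM+b$, the new fraction is $\mu$ and the new optimum is $H+\mathrm{OPT}$. A constant gap remains. ∎

## 3 Approximation Algorithm

We now match Theorem 1 as $\mu\to0$. Here $\mu$ is part of the input, and the counts may be written in binary.

**Theorem 2.** *(a) There are absolute constants $\mu_0,C>0$ and a deterministic polynomial-time algorithm whose ratio on all instances with $\mu\le\mu_0$ is at least*
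$$
\Bigl(1-\frac{C\ln L}{L}\Bigr)\,8e\mu L .
$$

*(b) For fixed $\eta\in(0,1]$ and $\delta>0$, there are $\mu_0>0$ and a deterministic polynomial-time algorithm with the following guarantee. If $\mu\le\mu_0$ and $\mathrm{OPT}\ge\eta H$, it returns a feasible rectangle with hit at least $\mu^{\theta(\eta)+\delta}H$.*

Throughout this section $L$ is sufficiently large, $\varepsilon=1/\lceil L\rceil$ and $q=\varepsilon^{-3}$. A cell is *light* if $s_{ij}\le\varepsilon^2M$. Let $h'_{ij}=h_{ij}$ on light cells and $h'_{ij}=0$ elsewhere. Define $H'$ and $\mathrm{OPT}'$ with $h'$ in place of $h$, keeping the supports unchanged.

Both algorithms keep the best feasible single cell as a candidate, which settles two cases.

First, an optimal rectangle has at most $\varepsilon^{-2}$ cells that are not light. If these carry hit at least $\varepsilon\,\mathrm{OPT}$, the candidate has hit at least $\varepsilon^3\mathrm{OPT}$, which exceeds both guarantees. We may therefore assume
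$$
\mathrm{OPT}'\ge(1-\varepsilon)\mathrm{OPT}>0.\tag{5}
$$

Second, the candidate always has hit at least $\mathrm{OPT}/(n_An_B)$. This suffices for (a) if $n_An_B\le\mu^{-1/2}$, and for (b) if $n_An_B\le\mu^{-\delta/2}$. In these cases we stop. Otherwise $1/\mu$ is polynomial in $n$, so we can afford time polynomial in $1/\mu$.

The next lemma lets us work with rectangles that exceed the support bound. Define
$$
c(R)=(1+3\varepsilon)\,s(R)/M+q .
$$

**Lemma 3.** *Given any rectangle $R$, one can find in polynomial time a feasible rectangle with hit at least $(1-2\varepsilon)h'(R)/c(R)$.*

*Proof.* We construct at most $c(R)$ feasible rectangles that together carry $h'$-weight at least $(1-2\varepsilon)h'(R)$, and return the best one. Let $s_i$ be the support of row $i$ within $R$. Call the row *long* if $s_i>M/\varepsilon$, and *short* otherwise.

In a long row, collect the light cells one at a time, and close the current piece as soon as its support exceeds $(1-\varepsilon)M$. Every piece is a feasible rectangle. The number of pieces is at most
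$$
\frac{s_i}{(1-\varepsilon)M}+1\le(1+3\varepsilon)\frac{s_i}{M}.
$$

For the short rows, color the columns of $R$ with $q$ colors. This divides each short row into $q$ segments. Let $w_{ij}$ be the support of the segment containing $(i,j)$. Under a uniformly random coloring, a light cell in a short row has
$$
\mathbb Ew_{ij}\le s_{ij}+s_i/q\le2\varepsilon^2M .
$$
By conditional expectations we find a coloring with $\sum h'_{ij}w_{ij}\le2\varepsilon^2Mh'(R)$, where the sum runs over the short rows of $R$.

Discard all segments of support greater than $\varepsilon M$. This loses $h'$-weight at most $2\varepsilon h'(R)$. For each color, collect the remaining segments into pieces by the same rule as before. A union of segments of one color is a rectangle, so every piece is a feasible rectangle. All but at most one piece of each color have support greater than $(1-\varepsilon)M$. Together with the pieces from long rows, we obtain at most $c(R)$ pieces. ∎

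Our relaxation has a unit vector $x_i$ for each row, a unit vector $y_j$ for each column, and a unit vector $z_0$, all in $\mathbb R^{n+1}$. Write
$$
\alpha_i=\frac{1+z_0\cdot x_i}{2},\qquad\beta_j=\frac{1+z_0\cdot y_j}{2},\qquad X_{ij}=\frac{(z_0+x_i)\cdot(z_0+y_j)}{4}.
$$
The relaxation is
$$
\begin{aligned}
SDP:\quad\text{maximize }\ &\textstyle\sum h'_{ij}X_{ij}\\
\text{subject to }\ &\textstyle\sum s_{ij}X_{ij}\le M,\\
&0\le X_{ij}\le\min(\alpha_i,\beta_j)\quad\text{for all }i,j .
\end{aligned}\tag{6}
$$
Assigning $z_0$ to the selected values and $-z_0$ to the others shows that its optimum is at least $\mathrm{OPT}'$. It has a strictly feasible solution, obtained by selecting every value independently with a small probability. As usual, we suppress the exponentially small errors made in solving it and in computing with real numbers.

For a threshold $\tau\ge0$ and a standard normal variable $Z$, define the increasing function
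$$
\Psi(v)=\mathbb E(\sqrt v\,Z-\tau)_+ .
$$
Let $\phi$ be the standard normal density. We use the elementary estimates
$$
\Psi'(v)=\frac{\phi(\tau/\sqrt v)}{2\sqrt v},\qquad
\Psi(v)\le\sqrt v\,e^{-\tau^2/(2v)},\qquad
\Psi(v)=\Theta\bigl(v^{3/2}\tau^{-2}e^{-\tau^2/(2v)}\bigr),\tag{7}
$$
the last of which holds for $\tau^2\ge v>0$.

**Lemma 4.** *Let $R_0=U_0\times V_0$ be a rectangle, and let $0\le\tau\le L$. Let $a_i$ $(i\in U_0)$ and $b_j$ $(j\in V_0)$ be vectors in $\mathbb R^{n+1}$ of length at most $3/2$, and put $v_{ij}=|a_i+b_j|^2$. In deterministic time polynomial in the input size and $1/\mu$, one can find a feasible rectangle with hit at least*
$$
(1-5\varepsilon)\,\frac{\sum_{R_0}h'_{ij}\Psi(v_{ij})-\mu^2H'}{\sum_{R_0}s_{ij}\Psi(v_{ij})/M+3L^4}.\tag{8}
$$

*Proof.* We may assume that the numerator is positive. For $g\in\mathbb R^{n+1}$ and $t\in\mathbb R$, define
$$
R(g,t)=\{i\in U_0:g\cdot a_i\ge\tau/2+t\}\times\{j\in V_0:g\cdot b_j\ge\tau/2-t\}.
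$$
A cell $(i,j)\in R_0$ lies in $R(g,t)$ exactly when
$$
\tau/2-g\cdot b_j\le t\le g\cdot a_i-\tau/2 .
$$
This interval has length $(g\cdot(a_i+b_j)-\tau)_+$. For standard Gaussian $g$, its expected length is $\Psi(v_{ij})$.

Let $m_{ij}(g)$ be the length of its intersection with $[-L,L]$. The part removed has length at most $(g\cdot a_i-L)_++(g\cdot b_j-L)_+$, whose expectation is at most $3e^{-2L^2/9}\le\mu^2/2$. Hence
$$
\Psi(v_{ij})-\mu^2/2\le\mathbb E\,m_{ij}\le\Psi(v_{ij}).\tag{9}
$$
Put
$$
\lambda=\frac{\sum_{R_0}h'_{ij}\Psi(v_{ij})-\mu^2H'}{(1+3\varepsilon)\sum_{R_0}s_{ij}\Psi(v_{ij})/M+2Lq}
$$
and
$$
\begin{aligned}
\Phi(g)&=\int_{-L}^{L}\bigl[h'(R(g,t))-\lambda\,c(R(g,t))\bigr]\,dt\\
&=\sum_{R_0}\Bigl(h'_{ij}-\lambda(1+3\varepsilon)\frac{s_{ij}}M\Bigr)m_{ij}(g)-2Lq\lambda .
\end{aligned}
$$
By (9), $\mathbb E\Phi\ge\mu^2H'/2$.

Suppose that we have a vector $g$ with $\Phi(g)>0$. As $t$ varies there are only $O(n)$ different rectangles $R(g,t)$, and one of them satisfies $h'(R)\ge\lambda c(R)$. Lemma 3 turns it into a feasible rectangle with hit at least $(1-2\varepsilon)\lambda$. Since $2Lq\le3L^4$, this is at least (8).

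We find $g$ by conditional expectations, as in earlier derandomizations of SDP rounding [6, 16]. Since $v_{ij}\le9$, we have $\Psi(v_{ij})\le3$ and hence $\lambda\le H'$. The coefficients of the $m_{ij}$ in $\Phi/H'$ therefore have total absolute value $O(1/\mu)$. Each $m_{ij}$ depends only on $g\cdot a_i$ and $g\cdot b_j$, is $1$-Lipschitz in each of them, and is bounded by $2L$.

Consequently, once some coordinates of $g$ are fixed, the conditional expectation of $\Phi/H'$ is a weighted sum of Gaussian integrals of dimension at most two. It can be evaluated on a grid to any inverse polynomial accuracy. As a function of the next coordinate, it is polynomially bounded and has a polynomial Lipschitz constant. Searching a grid of polynomial size thus fixes this coordinate with a loss of at most $\mu^2/(4(n+1))$. After $n+1$ steps we have $\Phi(g)\ge\mu^2H'/4>0$. ∎

**Algorithm 1:** Solve (6). Choose $\tau$ so that $\Psi(1)=\mu L^5$. Apply Lemma 4 to the whole table with
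$$
a_i=x_i+z_0/2,\qquad b_j=y_j+z_0/2 .
$$
Return the resulting rectangle or the best feasible cell, whichever has the larger hit.

*Proof of Theorem 2(a).* With these vectors the variance of a cell depends on $X_{ij}$ alone:
$$
v_{ij}=|z_0+x_i+y_j|^2=1+8X_{ij}\in[1,9].\tag{10}
$$
Put $\ell=\tau^2/2$. By (7) and the choice of $\tau$, we have $\ell=L-O(\ln L)$.

We first bound the denominator of (8). For $v\ge1$ we have $\Psi'(v)\le1/4$, so $\Psi(v_{ij})\le\Psi(1)+2X_{ij}$. The support constraint in (6) gives
$$
\sum s_{ij}\Psi(v_{ij})/M+3L^4\le L^5+2+3L^4=(1+O(1/L))L^5.\tag{11}
$$

For the numerator, compare the centered normal densities of variances $v\ge1$ and $1$. On $[\tau,\infty)$ their ratio is at least $v^{-1/2}e^{\ell(1-1/v)}$. Hence, for $0\le X\le1$,
$$
\frac{\Psi(1+8X)}{\Psi(1)}\ge\frac1{\sqrt{1+8X}}\exp\Bigl(\frac{8\ell X}{1+8X}\Bigr).
$$
If $X\le3\ln L/L$, the inequality $e^w\ge ew$ shows that the right side is at least $8e\ell X(1+8X)^{-3/2}$. If $X>3\ln L/L$, the right side is at least $e^{8\ell X/9}/3\ge L^2/3\ge8eLX$. In both cases,
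$$
\Psi(v_{ij})\ge\bigl(1-O(\ln L/L)\bigr)\,8eL\,X_{ij}\cdot\mu L^5.\tag{12}
$$
Moreover, $\Psi(v_{ij})\ge\Psi(1)\ge\mu$. So the term $\mu^2H'$ in (8) is at most a fraction $\mu$ of $\sum h'_{ij}\Psi(v_{ij})$.

Substituting (11) and (12) into (8), we obtain hit at least
$$
\bigl(1-O(\ln L/L)\bigr)\,8e\mu L\sum h'_{ij}X_{ij}.
$$
The sum is at least $\mathrm{OPT}'$, and (5) completes the proof. ∎

For part (b) we center the vectors, and we group the values by their biases. Fix a sufficiently small $\gamma=\gamma(\eta,\delta)\in(0,\eta/6)$ with $1/\gamma$ integral, and write $\omega(m)=m-m^2$.

**Algorithm 2:** Solve (6). Divide $[0,1]$ into $1/\gamma$ equal intervals, and classify the rows by $\alpha_i$ and the columns by $\beta_j$. For each nonempty product $R_0$ of a row class and a column class, compute $w=\max_{R_0}\omega(\alpha_i+\beta_j)$. If $w\le-\gamma$, apply Lemma 3 to $R_0$. Otherwise apply Lemma 4 with
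$$
a_i=\frac{z_0+x_i}2-\alpha_iz_0,\qquad b_j=\frac{z_0+y_j}2-\beta_jz_0,\qquad\tau^2=2(w+2\gamma)L .
$$
Return the best among these rectangles and the feasible single cells.

*Proof of Theorem 2(b).* We have $|a_i|^2=\alpha_i-\alpha_i^2\le1/4$, similarly for $b_j$, and $a_i\cdot b_j=X_{ij}-\alpha_i\beta_j$. Thus
$$
v_{ij}=\omega(\alpha_i+\beta_j)+2X_{ij}\in[0,1].\tag{13}
$$
Call a cell *good* if $X_{ij}\ge\eta-2\gamma$. By (5), $\sum h'_{ij}X_{ij}\ge(\eta-\gamma)H$. Since $X_{ij}\le1$, the good cells have $h'$-weight at least $\gamma H$. Consider a product $R_0$ whose good cells have $h'$-weight at least $\gamma^3H$.

On $R_0$ the sum $\alpha_i+\beta_j$ varies by at most $2\gamma$, and $|\omega'|\le3$ on $[0,2]$. So all values of $\omega(\alpha_i+\beta_j)$ on $R_0$ lie in $[w-6\gamma,w]$. By (6), a good cell has $\alpha_i+\beta_j\ge2\eta-4\gamma$. Therefore
$$
w\le w^*+18\gamma,\qquad\text{where }\ w^*=\max\Bigl\{0,\ \max_{m\ge2\eta}\omega(m)\Bigr\}.
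$$
In the three ranges of (1), $w^*$ equals $1/4$, $2\eta(1-2\eta)$ and $0$, respectively. In each range, $\theta(\eta)=w^*/(w^*+2\eta)$.

(1) Suppose that $w\le-\gamma$. By (13), $X_{ij}\ge\gamma/2$ throughout $R_0$. All $X_{ij}$ are nonnegative, so $s(R_0)\le2M/\gamma$. Lemma 3 gives hit $\Omega_\gamma(H/L^3)$, which is at least $\mu^\delta H$ for small $\mu$.

(2) Suppose that $w>-\gamma$, and let $u=w+2\gamma>\gamma$. A cell of $R_0$ with $X_{ij}\le\gamma$ has $v_{ij}\le u$, so $\Psi(v_{ij})\le\mu$ by (7). The other cells of $R_0$ have total support at most $M/\gamma$ and satisfy $\Psi(v_{ij})\le1$. The denominator of (8) is therefore at most $1+1/\gamma+3L^4$.

A good cell of $R_0$ has $v_{ij}\ge u'$, where $u'=u+2\eta-12\gamma>u$. By (7), such a cell has $\Psi(v_{ij})=\Omega_\gamma(\mu^{u/u'}/L)$. Since $u/u'<1$, the term $\mu^2H'$ is negligible, and (8) is $\Omega_\gamma(\mu^{u/u'}H/L^5)$. Finally, $u/u'$ increases with $u$, and $u\le w^*+20\gamma$. Hence
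$$
\frac u{u'}\le\frac{w^*+20\gamma}{w^*+2\eta+8\gamma}\le\theta(\eta)+\frac\delta2
$$
when $\gamma$ is small enough. For small $\mu$, the hit is at least $\mu^{\theta(\eta)+\delta}H$. ∎

## 4 Comparison with Earlier Approaches

The experiments of [8] use two benchmarks, the value of an SDP relaxation and the best one-dimensional rule. We report no experiments, but two examples show that neither benchmark yields the logarithmic gain in the worst case. In both examples the rows and the columns have two types, with $k$ values of each type.

The relaxation of [8] omits the inequalities $0\le X_{ij}\le\min(\alpha_i,\beta_j)$. Put one positive record in each cell of type $(1,1)$ and eight negative records in each cell of type $(2,2)$, and leave the other cells empty. Assign $z_0$ to all values of type 1. To the rows and the columns of type 2 assign unit vectors $x$ and $y$, respectively, with $z_0+x+y=0$. By the identity in (10), $X_{ij}=-1/8$ on the cells of type $(2,2)$. The relaxed support is then zero and the relaxed hit is $H$, whereas $\mathrm{OPT}\le M=9\mu H$. Thus no rounding can always recover more than a fraction $9\mu$ of the value of that relaxation.

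For one-dimensional rules, again put one positive record in each cell of type $(1,1)$. Put $K$ negative records in each cell of types $(1,2)$ and $(2,1)$, leave the other cells empty, and let $M=k^2$. Then $\mu=1/(2K+1)$ and $\mathrm{OPT}=M$. In a rectangle that contains all rows or all columns, at most a fraction $1/(K+1)$ of the records are positive. Every feasible one-dimensional rule therefore has hit less than $2\mu\cdot\mathrm{OPT}$.

## 5 Conclusion

We have strengthened the NP-hardness theorem of [8] to an asymptotically exact approximation threshold. Unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio for problem $P$ is $(8e-o(1))\mu\ln(1/\mu)$ as $\mu\to0$, and semidefinite programming attains it. The following questions remain.

(1) What is the best ratio for moderate supports, such as the values $1/16\le\mu\le1/4$ used in [8]? In that range we only exclude an approximation scheme.

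(2) The bounds of Theorems 1(a) and 2(a) differ by a factor $1-O(\ln L/L)$. What is the second-order term?

(3) Our hard instances have very uneven supports. What is the threshold when all cells have the same support?

(4) Does the method extend to rules with three or more categorical attributes, or to other objectives such as the interclass variance of [5]?

## References

1. R. Agrawal, T. Imielinski and A. Swami, Mining association rules between sets of items in large databases, *Proc. ACM SIGMOD*, 1993.
2. P. Austrin, S. Khot and M. Safra, Inapproximability of vertex cover and independent set in bounded degree graphs, *Theory of Computing*, 7 (2011), 27–43.
3. A. Bhangale and S. Khot, UG-hardness to NP-hardness by losing half, *Theory of Computing*, 18(5) (2022), 1–28.
4. C. Borell, Positivity improving operators and hypercontractivity, *Mathematische Zeitschrift*, 180 (1982), 225–234.
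5. T. Asano, D. Chen, N. Katoh and T. Tokuyama, Polynomial-time solutions to image segmentation, *Proc. 7th SODA*, 1996.
6. L. Engebretsen, P. Indyk and R. O'Donnell, Derandomized dimensionality reduction with applications, *Proc. 13th SODA*, 2002.
7. U. Feige and M. Goemans, Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT, *Proc. 3rd ISTCS*, 1995.
8. K. Fujisawa, Y. Hamuro, N. Katoh, T. Tokuyama and K. Yada, Approximation of optimal two-dimensional association rules for categorical attributes using semidefinite programming, *Proc. Discovery Science*, 1999.
9. T. Fukuda, Y. Morimoto, S. Morishita and T. Tokuyama, Data mining using two-dimensional optimized association rules: scheme, algorithms, and visualization, *Proc. ACM SIGMOD*, 1996.
10. S. Ghoshal and E. Lee, A characterization of approximability for biased CSPs, *Proc. 54th STOC*, 2022; arXiv:2201.04617.
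11. D. Karger, R. Motwani and M. Sudan, Approximate graph coloring by semidefinite programming, *Journal of the ACM*, 45 (1998), 246–265.
12. S. Khot, On the power of unique 2-prover 1-round games, *Proc. 34th STOC*, 2002.
13. S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM Journal on Computing*, 37 (2007), 319–357.
14. S. Khot and O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, *Journal of Computer and System Sciences*, 74 (2008), 335–349.
15. G. Kindler, A. Kolla and L. Trevisan, Approximation of non-Boolean 2CSP, *Proc. 27th SODA*, 2016.
16. S. Mahajan and H. Ramesh, Derandomizing approximation algorithms based on semidefinite programming, *SIAM Journal on Computing*, 28 (1999), 1641–1663.
17. Y. Morimoto, T. Fukuda, H. Matsuzawa, K. Yoda and T. Tokuyama, Algorithms for mining association rules for binary segmentations of huge categorical databases, *Proc. VLDB*, 1998.
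18. E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Annals of Mathematics*, 171 (2010), 295–341; arXiv:math/0503503.
19. E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov, Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality, *Israel Journal of Mathematics*, 154 (2006), 299–336.
20. E. Nelson, The free Markoff field, *Journal of Functional Analysis*, 12 (1973), 211–227.
21. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
22. OpenAI, The Unique Games Theorem, preprint with a Lean formalization, September 2026, github.com/openai/math.
23. A. Srivastav and K. Wolf, Finding dense subgraphs with semidefinite programming, *Proc. APPROX*, LNCS 1444, 1998.
24. D. Zuckerman, Linear degree extractors and the inapproximability of Max Clique and Chromatic Number, *Theory of Computing*, 3 (2007), 103–128.
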